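# Sharp Qualification of Local Agents for Distributed Kernel Prediction at a Query Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed kernel ridge regression (DKRR), including its adaptive version based on the Lepskii principle, answers a query by collecting local predictions. Its optimal rate $N^{-2r/(2r+s)}$ is guaranteed when every local agent holds roughly $N^{1/(2r+s)}$ of the $N$ samples. We determine how far this requirement can be relaxed. Our main result is a lower bound for all interactive protocols in which the query is announced to every agent. It holds even if the global agent knows the input distribution and an oracle selects the tuning parameters. Together with an upper bound, it shows that the optimal rate is attainable if and only if a constant fraction of the data belongs to agents that either hold order $N^{1/(2r+s)}$ samples or exchange order $N^{s/(2r+s)}$ bits. This is exact up to constants in the sample sizes and one factor $\log N$ in the bits. Thus the cost of a single prediction jumps, at the known block size, from $O(\log N)$ bits per agent to the effective dimension of the whole model.

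## 1 Introduction

Institutions that cannot pool their records can still cooperate in making predictions. In divide-and-conquer kernel learning [24], each local agent fits an estimate to its own data. When a query arrives, the agents evaluate their estimates there and a global agent combines the values. The fitted models never have to be transmitted.

The guarantees for this scheme require large data blocks. Let $N$ be the total sample size, $r$ the regularity of the regression function and $s$ the exponent of the effective dimension. Lin, Wang and Zhou [13] proved optimal rates for DKRR with equal blocks of size at least $CN^{1/(2r+s)}\log^3N$. Building on the protocol of [21], Lin [12] proposed Lep-AdaDKRR, which selects the regularization parameter by a Lepskii principle. The main theorem of [12] imposes the same bound on every block, without requiring equal sizes, and the bound is interpreted there as a qualification for taking part in the collaboration. We ask whether this qualification is a feature of ridge regression and averaging, or of the prediction problem itself.

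Three lines of earlier work come close to this question. The first [15, 18] bounds the number of agents that can be used by averaged splines or averaged ridge estimates, and so concerns particular algorithms. The second [20, 22, 23, 25] gives minimax bounds under bit constraints when the global agent has to reconstruct the whole function. In regression these bounds use a known input distribution. They fail once messages may depend on the query, because one number per agent is then enough (see Remark 1). The third line allows messages to depend on the query. Predd, Kulkarni and Poor [17] studied consistency when each agent has one example, and Liu [14] studied pointwise density estimation when two parties hold different coordinates. Neither gives a threshold for the block size.

This paper shows that the qualification belongs to the problem. In the worst case, agents with fewer than order $N^{1/(2r+s)}$ samples contribute their data at full value only by exchanging order $N^{s/(2r+s)}$ bits, although just one real number is to be predicted. The lower bound allows arbitrary local algorithms, any number of rounds, unequal agents and oracle parameter selection. We also show that this bandwidth, multiplied by $\log N$, suffices for every kernel and all block sizes. Finally, for a polynomial range of block sizes below the threshold, we find the exact minimax exponent, and it is attained by DKRR.

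## 2 Distributed Prediction at a Query Point

We first recall DKRR, then define the protocols covered by our lower bound, and finally place Lep-AdaDKRR among them.

### 2.1 DKRR and the block size condition

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$ with $K(x,x)\le1$, and let $(\mathcal H_K,\|\cdot\|_K)$ be its reproducing kernel Hilbert space. Agent $j\in\{1,\dots,m\}$ holds a set $D_j$ of $n_j$ samples, and $N=\sum_jn_j\ge2$. All samples are drawn independently from a distribution $\rho$ on $\mathcal X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho$. The norm of $L^2_{\rho_X}$ is $\|\cdot\|_\rho$, and $|\cdot|$ is the Euclidean norm.

The local ridge estimates and the DKRR estimate are
$$
f_{D_j,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1{n_j}\sum_{(x,y)\in D_j}(f(x)-y)^2+\lambda\|f\|_K^2\Big\},\qquad
\overline f_{D,\lambda}=\sum_{j=1}^m\frac{n_j}Nf_{D_j,\lambda}.
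$$
In Lep-AdaDKRR, a tuning phase produces a parameter $\lambda_j^*\in[1/N,1]$ for each agent. The prediction at a query $x^*$ is the double average
$$
\sum_{j=1}^m\frac{n_j}N\,\overline f_{D,\lambda_j^*}(x^*).\tag{1}
$$
The main theorem of [12] states that (1) has squared error $O(N^{-2r/(2r+s)})$ provided that
$$
n_j\ge CN^{1/(2r+s)}\log^3N\qquad\text{for all }j.\tag{2}
$$

### 2.2 Query protocols

A *query protocol* with integer bandwidths $B_1,\dots,B_m\ge1$ and $J\ge1$ candidates has three steps. All maps below are measurable.

- *Step 1. Announcement.* The query $x^*$ and a public random variable $\omega$, independent of the data and the query, are given to all parties free of charge.

- *Step 2. Conversation.* A total of $B_j$ bits, counting both directions, cross the link between the global agent and agent $j$. The direction of each bit is determined by $x^*$, $\omega$ and the earlier bits on that link. A bit sent by agent $j$ is a function of these quantities and $D_j$. The global agent chooses the next link to use, and its own bits, as functions of $x^*$, $\omega$ and all bits seen so far.

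- *Step 3. Prediction.* From $x^*$, $\omega$ and the transcript, the global agent computes $J$ candidate predictions $\hat f_1(x^*),\dots,\hat f_J(x^*)$.

The protocol is *informed* if the global agent may also use $\rho_X$ in Steps 2 and 3. Communication during training is included, since bits need not depend on $x^*$.

For fixed data and $\omega$, letting $x^*$ vary defines functions $\hat f_1,\dots,\hat f_J$. We define the error of the protocol and its selection cost by
$$
\mathcal E(\rho)=\mathbb E\min_{1\le t\le J}\|\hat f_t-f_\rho\|_\rho^2,\qquad q=\lceil\log_2(2J)\rceil .
$$
When $J=1$, we have $q=1$ and $\mathcal E(\rho)$ is the mean squared error at a random query. When $J>1$, the minimum represents an oracle that selects the tuning parameter after seeing all the data and $f_\rho$.

We will use the standard rectangle property of protocols. Fix $x^*$, $\omega$ and $\rho_X$, and write the transcript as $\Pi=(\Pi_1,\dots,\Pi_m)$. For $\pi_j\in\{0,1\}^{B_j}$, let $\mathcal A_j(\pi_j)$ be the set of data blocks consistent with the bits that agent $j$ sends in $\pi_j$. This set does not depend on $\rho_X$. Induction over the bits gives two facts.

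**(R1)** The event $\{\Pi=(\pi_1,\dots,\pi_m)\}$ is either empty or equal to $\bigcap_j\{D_j\in\mathcal A_j(\pi_j)\}$.

**(R2)** We have $\Pi_j=\pi_j$ if and only if $D_j\in\mathcal A_j(\pi_j)$ and the rest of the network, when fed the bits of agent $j$ in $\pi_j$, produces the remaining bits of $\pi_j$. The second condition does not involve $D_j$.

### 2.3 Lep-AdaDKRR as a query protocol

The tuning phase of Lep-AdaDKRR transmits many numbers. The oracle lets us treat that phase as free. We use the following condition on the outputs.

**Assumption 1.** $|f_\rho(x)|\le1$ and $\operatorname{Var}(y\mid x)\le1$ almost surely.

**Lemma 1.** *There is a query protocol with $B_j\le C\log^3N$ and $q\le C\log^3N$, where $C$ is an absolute constant, with the following property. Under Assumption 1, every random probability measure $\hat\nu$ on $[1/N,1]$, even one depending on all the data and on $\rho$, satisfies*
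$$
\mathcal E(\rho)\le2\,\mathbb E\Big\|\int\overline f_{D,\lambda}\,d\hat\nu(\lambda)-f_\rho\Big\|_\rho^2+CN^{-2}.
$$

*Proof.* Put $K_x=K(x,\cdot)$ and $L_{K,D_j}=n_j^{-1}\sum_{(x,y)\in D_j}K_x\otimes K_x$. For dyadic $\mu\in[1/N,1]$ and $\lambda\in(\mu/2,\mu]$, the resolvent series gives
$$
f_{D_j,\lambda}=\sum_{h\ge0}(1-\lambda/\mu)^h\,u_{j,\mu,h},\qquad u_{j,\mu,h}=\mu^h(L_{K,D_j}+\mu I)^{-h}f_{D_j,\mu}.
$$
Outside an event of probability at most $2N^{-3}$, all outputs satisfy $|y|\le N^2$, and then $\|u_{j,\mu,h}\|_K\le N^{5/2}$.

Agent $j$ sends the $O(\log^2N)$ values $u_{j,\mu,h}(x^*)$ with $h\le5\log_2N$, each rounded to a multiple of $N^{-5}$. The candidates are indexed by all possible roundings, to the same precision, of the coefficients $\int_{(\mu/2,\mu]}(1-\lambda/\mu)^hd\hat\nu\in[0,1]$. Hence $\log J=O(\log^3N)$. Outside the exceptional event, one candidate is uniformly within $C/N$ of $\int\overline f_{D,\lambda}d\hat\nu$. Clipping all candidates to $[-1,1]$ does not increase their errors and controls the exceptional event. $\square$

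The choice $\hat\nu=\sum_j(n_j/N)\delta_{\lambda_j^*}$ gives (1). Lower bounds for query protocols therefore apply to Lep-AdaDKRR, whatever rule selects its parameters.

## 3 Theoretical Verifications

We work with the regularity and capacity conditions used in [12], with the source norm normalized to one. Let $L_Kf=\int f(x)K_x\,d\rho_X$ and $\mathcal N(\lambda)=\operatorname{Tr}\big(L_K(L_K+\lambda I)^{-1}\big)$. Throughout, $\frac12\le r\le1$, $0<s\le1$ and $C_0\ge1$.

**Assumption 2.** $f_\rho=L_K^rh_\rho$ with $\|h_\rho\|_\rho\le1$.

**Assumption 3.** $\mathcal N(\lambda)\le C_0\lambda^{-s}$ for all $\lambda>0$.

Assumption 2 implies $\|f_\rho\|_K\le1$, and hence $|f_\rho|\le1$. Let $\mathcal M$ be the set of distributions satisfying Assumptions 1–3. With pooled data, the optimal worst-case rate under such conditions is $N^{-2r/(2r+s)}$ [4].

For an integer $k\ge1$, define the *usable sample size at scale $\lambda$* by
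$$
N_k(\lambda)=\sum_{j=1}^mn_j\min\big\{1,\ qB_j\lambda^s+(n_j\lambda)^k\big\}.
$$
Our main result says that no protocol makes use of more samples than this.

**Theorem 1.** *For every $k\ge1$ there is $c_k>0$, depending only on $k$, such that the following holds. Let $0<\lambda\le1$ satisfy $q^2\lambda^s\le c_k$. Let $K$ be the linear kernel on the unit ball of a Euclidean space of dimension at least $\lambda^{-s}$. Then every informed query protocol satisfies*
$$
\sup_{\rho\in\mathcal M}\mathcal E(\rho)\ \ge\ \frac{c_k}{\lambda^{-2r}+\lambda^sN_k(\lambda)}.\tag{3}
$$

The distributions in the proof have standard Gaussian noise, so they also satisfy the Bernstein-type noise condition of [12]. The protocol may know $r$ and $s$, so (3) applies in particular to adaptive methods.

The definition of $N_k$ leaves an agent two ways to contribute: a large block or a large bandwidth. Both can be realized without knowledge of $\rho_X$.

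**Theorem 2.** *There is $\bar C$, depending only on $s$ and $C_0$, such that the following holds for every kernel $K$ as in Section 2.1 and every integer $T\ge1$. Call agent $j$ qualified if*
$$
\big(n_j\ge T\ \text{ and }\ B_j\ge\bar C\log N\big)\qquad\text{or}\qquad B_j\ge\bar CT^s\log N.
$$
*If the qualified agents hold $N'\ge2T$ samples, then some uninformed protocol with $J=1$ satisfies*
$$
\sup_{\rho\in\mathcal M}\mathcal E(\rho)\le\bar C\big(T^{-2r}+T^s/N'\big).
$$
*If all qualified agents have $n_j\ge T$, this protocol is DKRR on sub-blocks of size $T$, with rounded messages and a clipped output.*

To compare the two theorems, put $n_*=N^{1/(2r+s)}$ and $d_*=N^{s/(2r+s)}$. Let $F(\epsilon)$ be the fraction of all samples held by agents with $n_j\ge\epsilon n_*$ or $B_j\ge\epsilon d_*$.

**Corollary 1.** *The following statements hold for all sufficiently large $N$.*

*(i) For every $A>0$ there is $\epsilon>0$, depending only on $A$, with this property. If an informed protocol with $J=1$, for the linear kernel on the unit ball of $\mathbb R^N$, has $\sup_{\mathcal M}\mathcal E\le AN^{-2r/(2r+s)}$, then $F(\epsilon)\ge\epsilon$.*

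*(ii) Conversely, suppose that $F(\epsilon)\ge\epsilon$. Then for every kernel some uninformed protocol with $J=1$ and bandwidths $\lceil AB_j\log N\rceil$ has $\sup_{\mathcal M}\mathcal E\le AN^{-2r/(2r+s)}$, where $A$ depends only on $\epsilon$, $s$ and $C_0$.*

For equal blocks of size $n$ and equal bandwidths, the number of bits per agent needed for the optimal rate in the worst case is therefore as follows.

| Block size | Bits per agent for one prediction |
|---|---|
| $n\gtrsim N^{1/(2r+s)}$ | $O(\log N)$ |
| $n=o(N^{1/(2r+s)})$ | between $cN^{s/(2r+s)}$ and $CN^{s/(2r+s)}\log N$ |

Corollary 1 uses only $k=1$. Letting $k$ grow measures the loss below the threshold.

**Corollary 2.** *Suppose that $n_j=N^{u+o(1)}$ and $B_j=N^{v+o(1)}$ uniformly in $j$, that $B_j\ge\bar C\log N$, and that $q=N^{o(1)}$. For the linear kernel on the unit ball of $\mathbb R^N$, every informed protocol satisfies $\sup_{\mathcal M}\mathcal E\ge N^{-e(u,v)-o(1)}$, where*
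$$
e(u,v)=2r\min\Big\{\frac1{2r+s},\ \max\Big\{u,\ \frac{1+v}{2r+2s}\Big\}\Big\}.
$$
*If $u\ge\frac{1+v}{2r+2s}$ or $v\ge\frac s{2r+s}$, this exponent is attained for every kernel by an uninformed protocol with $J=1$.*

For example, take polylogarithmic bandwidth and $N^{1/(2r+2s)}\le n\le N^{1/(2r+s)}$. The minimax error is then $n^{-2r}N^{o(1)}$, and DKRR attains it. In this range no bias correction, nonlinear aggregation or additional round improves the exponent. By Lemma 1, the power of $N$ in (2) cannot be lowered for Lep-AdaDKRR under any parameter selection rule.

Compared with [15, 18], Theorem 1 places no restriction on the algorithm. Compared with [20, 25], it allows messages to depend on the query. The term $(NB)^{-r/(r+s)}$ in Corollary 2 corresponds to the rate found there for reconstructing the whole function with $B$ bits per agent. Our result shows that this obstruction persists for one announced query when the agents are small and do not know the input distribution. Compared with (2), Corollary 1 gives a necessary condition, has no logarithm in the block size, and constrains only a fixed fraction of the data.

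Two remarks delimit these results.

**Remark 1.** It is essential that the local agents do not know $\rho_X$ and that the bits they receive are counted. If they knew $\rho_X$, agent $j$ could send the single number $\sum_{(x,y)\in D_j}y\,((L_K+\lambda I)^{-1}K_{x^*})(x)$. The sum of these numbers divided by $N$ has error at most $\lambda^{2r}+2\mathcal N(\lambda)/N$ for all block sizes. Theorem 1 is also a worst-case statement. Further assumptions, such as bounded eigenfunctions, can permit smaller blocks.

**Remark 2.** The protocols of Theorem 2 use $r$ and $s$ to choose their parameters, and we make no adaptivity claim for them. We leave open the factor $\log N$ in the bandwidth, and the exact exponent when both $u<\frac{1+v}{2r+2s}$ and $v<\frac s{2r+s}$.

## 4 Proofs

The main idea is to hide a product of $k$ random rotations in the inverse covariance of the inputs. An accurate prediction requires the component of the data along a direction obtained by applying this product to the query. An agent with $n_j$ samples learns a fraction of order $n_j\lambda$ of each rotation, and hence a fraction of order $(n_j\lambda)^k$ of that direction. Everything else must cross its link.

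Tridiagonal chains are familiar from optimization lower bounds [1], and products of unitary matrices are embedded in a matrix inverse in [8]. Powers of the ratio of sample size to dimension also govern the estimation of covariance polynomials in [11]. The use of the Fisher information of a transcript follows [3].

Below, $C_k$ denotes constants depending only on $k$, and $C$ denotes constants depending only on $s$ and $C_0$. We write $\mathsf I$ for mutual information, $\mathsf H$ for differential entropy and $\mathrm{KL}$ for relative entropy, all in nats.

### 4.1 Information inequalities

The first lemma is a version of Efroimovich's entropic van Trees inequality [6] that allows a choice among $J$ estimates.

**Lemma 2.** *Let $\theta\in\mathbb R^{\bar d}$ and a finite-valued $\Pi$ have a joint density $p(\theta,\pi)$ that is $C^1$ and compactly supported in $\theta$. Let $X\in\mathbb R^{q\times\bar d}$ and $W\in\mathbb R^{\bar d\times q}$, and suppose that $XW$ has smallest singular value $\sigma>0$. Put $\mathcal I=\mathbb E|W^T\nabla_\theta\log p(\theta,\Pi)|^2$. If $\hat Y$ is a function of $\Pi$ and an arbitrary random index $\hat t\in\{1,\dots,J\}$, then*
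$$
\mathbb E|\hat Y-X\theta|^2\ge J^{-2/q}q^2\sigma^2/\mathcal I .
$$

*Proof.* Put $Y=X\theta$ and $W'=W(XW)^{-1}$, so that $XW'=I$. The joint density of $(Y,\Pi)$ is proportional to $\int_{\ker X}p(W'y+z,\pi)\,dz$. Its score in $y$ is therefore $\mathbb E[W'^T\nabla_\theta\log p\mid Y,\Pi]$, whose mean squared norm is at most $\mathcal I/\sigma^2$.

Stam's inequality [19] says that a density on $\mathbb R^q$ whose score has mean squared norm $\mathcal I'$ has entropy at least $\frac q2\log(2\pi eq/\mathcal I')$. Applying it given $\Pi$, and then using Jensen's inequality, gives
$$
\mathsf H(Y\mid\Pi)\ge\tfrac q2\log(2\pi eq\sigma^2/\mathcal I).
$$
Since Gaussians maximize entropy for a given second moment, we also have
$$
\mathsf H(Y\mid\Pi)-\log J\le\mathsf H(Y\mid\Pi,\hat t)\le\tfrac q2\log\big(2\pi e\,\mathbb E|\hat Y-Y|^2/q\big).
$$
The two inequalities give the claim. $\square$

The second lemma bounds what a conversation reveals about an inner product. It is a Fisher information form of an inequality of Hadar, Liu, Polyanskiy and Shayevitz [7, eq. (10)]. We give a direct proof.

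**Lemma 3.** *Let $a,b$ be independent $N(0,I_d)$ vectors that are also conditionally independent given a random element $Z$. Then*
$$
\mathbb E\langle a,\mathbb E[b\mid Z]\rangle^2\le2\,\mathsf I(a;Z)+2\,\mathsf I(b;Z).
$$

*Proof.* We may assume that the right side is finite. Put $A=\mathbb E[aa^T\mid Z]$, $\mu=\mathbb E[b\mid Z]$ and $V=\operatorname{Cov}(b\mid Z)$. The maximum entropy property gives $-\mathbb E\log\det A\le2\mathsf I(a;Z)$ and $-\mathbb E\log\det V\le2\mathsf I(b;Z)$. The two independence assumptions give
$$
d=\mathbb E\langle a,b\rangle^2=\mathbb E\operatorname{Tr}(AV)+\mathbb E\langle a,\mu\rangle^2 .
$$
Finally, applying $t\ge1+\log t$ to the eigenvalues of $AV$ yields $\operatorname{Tr}(AV)\ge d+\log\det A+\log\det V$. $\square$

The third lemma shows that partial knowledge of rotations decays geometrically along a chain.

**Lemma 4.** *Let $O_1,\dots,O_k$ be Haar orthogonal $d\times d$ matrices, $Z_1,\dots,Z_k$ standard Gaussian $d\times\ell$ matrices with $\ell\ge1$, and $\xi,g^0,\dots,g^k$ standard Gaussian vectors in $\mathbb R^d$, all independent. Define*
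$$
a^0=\frac{\xi+g^0}{\sqrt2},\qquad a^h=\frac{O_ha^{h-1}+g^h}{\sqrt2}\quad(1\le h\le k),\tag{4}
$$
*and $\mathcal R_h=(\xi,Z_1,O_1Z_1,\dots,Z_h,O_hZ_h)$. Then $\mathsf I(a^k;\mathcal R_k)\le d(2\ell/d)^k+k$.*

*Proof.* Every $a^h$ is standard Gaussian, also conditionally on the rotations. Put $I_h=\mathsf I(a^h;\mathcal R_h)$, so that $I_0=\frac d2\log2\le d$. It suffices to prove
$$
I_h\le\min\{1,2\ell/d\}\,I_{h-1}+1.\tag{5}
$$
The triple $(O_h,Z_h,g^h)$ is independent of $(a^{h-1},\mathcal R_{h-1})$. Conditioning on $(O_h,Z_h)$ and using data processing gives $I_h\le I_{h-1}$. We may therefore assume $2\ell<d$.

Let $P$ and $Q$ be the orthogonal projections onto the column spaces of $Z_h$ and $O_hZ_h$. Then $P$, $Q$ and $O_hP$ are determined by $\mathcal R_h$. Write $\gamma_P$ for the standard Gaussian law on the range of $P$, and $\mathcal L$ for a conditional law. The chain rule gives
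$$
I_h=\mathbb E\,\mathrm{KL}\big(\mathcal L(Qa^h\mid\mathcal R_h)\,\|\,\gamma_Q\big)+\mathbb E\,\mathrm{KL}\big(\mathcal L(Q^\perp a^h\mid Qa^h,\mathcal R_h)\,\|\,\gamma_{Q^\perp}\big).\tag{6}
$$

*The first term.* Let $\mu=\mathcal L(a^{h-1}\mid\mathcal R_h)=\mathcal L(a^{h-1}\mid\mathcal R_{h-1})$. We have $Qa^h=(O_hPa^{h-1}+Qg^h)/\sqrt2$, and this channel maps $\gamma_P$ to $\gamma_Q$. The first term is thus at most $\mathbb E\,\mathrm{KL}(P_\#\mu\|\gamma_P)$, where $P$ is uniformly distributed and independent of $\mu$.

A uniformly random orthonormal basis supplies $\lfloor d/\ell\rfloor$ mutually orthogonal projections, each distributed as $P$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Hence the first term is at most $I_{h-1}/\lfloor d/\ell\rfloor\le(2\ell/d)I_{h-1}$.

*The second term.* By convexity, conditioning also on $a^{h-1}$ can only increase it. Given $\mathcal R_h$, the matrix $O_h$ acts as a uniformly random isometry from the range of $P^\perp$ to the range of $Q^\perp$. The conditional law of $Q^\perp a^h$ is therefore that of
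$$
(\varsigma U+Q^\perp g^h)/\sqrt2,\qquad\varsigma=|P^\perp a^{h-1}|,
$$
where $U$ is an independent uniform unit vector in the range of $Q^\perp$. Replacing $\varsigma$ by an independent $\chi_{d-\ell}$ variable $\varsigma'$ produces $\gamma_{Q^\perp}$.

By joint convexity and the formula for the relative entropy of a Gaussian shift, the second term is at most $\frac12\mathbb E(\varsigma-\varsigma')^2$. Unconditionally, $\varsigma$ also has the $\chi_{d-\ell}$ law. The bound thus equals $\operatorname{Var}(\varsigma)$, which is at most $1$ by the Gaussian Poincaré inequality. Inserting both estimates into (6) proves (5). $\square$

### 4.2 Input distributions with a hidden chain

Fix $k$ and $\lambda$ as in Theorem 1, and set
$$
d=\Big\lfloor\frac{\lambda^{-s}}{k+1}\Big\rfloor,\quad\bar d=(k+1)d,\quad p=\bar d\lambda,\quad R^2=30\bar d,\quad\tau^2=\frac{\lambda^{2r-1}}{60\bar d}.
$$
For small $c_k$ we have $d\ge q$ and $1/d\le2(k+1)\lambda^s$. Moreover $p\le\lambda^{1-s}\le1$ and $p/R^2=\lambda/30$.

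We use $\bar d$ coordinates of the ambient space, divided into blocks $0,\dots,k$ of size $d$. Let $\iota_h:\mathbb R^d\to\mathbb R^{\bar d}$ be the inclusion of block $h$. Given orthogonal matrices $O=(O_1,\dots,O_k)$, define
$$
z=\xi+\sum_{h=1}^k\big(\iota_{h-1}\zeta^h-\iota_hO_h\zeta^h\big),\tag{7}
$$
where $\xi\in\mathbb R^{\bar d}$ and $\zeta^1,\dots,\zeta^k\in\mathbb R^d$ are independent standard Gaussian vectors.

Put $U_0=I$, $U_h=O_h\cdots O_1$ and $\mathbf U=\operatorname{diag}(U_0,\dots,U_k)$. Since $\mathbf U^T(\iota_{h-1}-\iota_hO_h)=(\iota_{h-1}-\iota_h)U_{h-1}^T$, the covariance of $z$ is
$$
\Sigma=\mathbf U(\Lambda\otimes I_d)\mathbf U^T,
$$
where $\Lambda$ is the identity plus the Laplacian of the path on $\{0,\dots,k\}$. The matrix $\Lambda$ is tridiagonal, with off-diagonal entries $-1$ and spectrum in $[1,5]$. The cofactor formula gives $(\Lambda^{-1})_{k0}=1/\det\Lambda$. Consequently
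$$
I\preceq\Sigma\preceq5I,\qquad\iota_k^T\Sigma^{-1}\iota_0=\frac{U_k}{\det\Lambda},\qquad\iota_k^T\Sigma^{-1}\iota_k=(\Lambda^{-1})_{kk}I_d.\tag{8}
$$

For $\theta\in[-\tau,\tau]^{\bar d}$, let $\rho_{O,\theta}$ be the law of
$$
x=\beta\,\frac zR\,\mathbf 1\{|z|\le R\},\qquad y=\langle\theta,x\rangle+\varepsilon,\tag{9}
$$
where $\beta\sim\mathrm{Bernoulli}(p)$, $\varepsilon\sim N(0,1)$ and $z$ are independent. The marginal of $x$ depends only on $O$.

**Proposition 1.** *Every $\rho_{O,\theta}$ belongs to $\mathcal M$, and the nonzero eigenvalues of its operator $L_K$ lie in $[\lambda/60,\lambda/6]$.*

*Proof.* By (8) and the Chernoff bound, $\mathbb P(|z|>R)\le\mathbb P(\chi^2_{\bar d}>6\bar d)\le e^{-1.6\bar d}$. The Cauchy–Schwarz inequality and $\bar d\ge2$ then give, for every $w\in\mathbb R^{\bar d}$,
$$
\mathbb E\big[\langle w,z\rangle^2\mathbf 1\{|z|>R\}\big]\le\sqrt3\,e^{-0.8\bar d}\,w^T\Sigma w\le\tfrac12w^T\Sigma w.\tag{10}
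$$
Since $p/R^2=\lambda/30$, the $\bar d$ eigenvalues of $\mathbb E[xx^T]$ lie in $[\lambda/60,\lambda/6]$. These are the nonzero eigenvalues of $L_K$. Hence, for all $t>0$,
$$
\mathcal N(t)\le\bar d\min\{1,\lambda/t\}\le\bar d\lambda^st^{-s}\le t^{-s}.
$$
Also
$$
\|h_\rho\|_\rho^2=\theta^T(\mathbb E[xx^T])^{1-2r}\theta\le60\lambda^{1-2r}\bar d\tau^2=1.
$$
This proves Assumptions 2 and 3, and Assumption 1 follows. $\square$

We now fix a protocol and define a random experiment. Draw $O_1,\dots,O_k$ independently from Haar measure, and draw the data from $\rho_{O,\theta}$. Given $O$, draw $q$ further independent copies $z_1^*,\dots,z_q^*$ of (7), with latent variables $\xi_l^*$ and $\zeta_l^{*h}$. Put $x_l^*=z_l^*\mathbf 1\{|z_l^*|\le R\}/R$.

Run the protocol at each $x_l^*$ with the same data and the same $\omega$. From now on, $\Pi_j\in\{0,1\}^{qB_j}$ collects the $q$ transcripts on link $j$, and $\Pi=(\Pi_1,\dots,\Pi_m)$. Properties (R1) and (R2) are preserved by taking intersections over the $q$ runs.

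For each $l$, apply (4) to the vector $\iota_0^T\xi_l^*$ with fresh Gaussian vectors $g_l^0,\dots,g_l^k$. Call the final vector $a_l$, and put
$$
w_l=\Sigma^{-1}\iota_ka_l .
$$
By (8),
$$
\mathbb E|w_l|^2\le\mathbb E[w_l^T\Sigma w_l]\le d.\tag{11}
$$
Let $X$ have rows $x_l^{*T}$ and let $W$ have columns $w_l$. Let $\mathcal F$ be the $\sigma$-field generated by $O$, $\omega$ and all $\xi_l^*,\zeta_l^{*h},g_l^h$. The next proposition shows that moving $\theta$ along $w_l$ changes the correct answer at $x_l^*$.

**Proposition 2.** *Let $\alpha=2^{-(k+1)/2}/\det\Lambda$. If $c_k$ is small enough, then with probability at least $3/4$ the smallest singular value of $XW$ is at least $\alpha d/(2R)$.*

*Proof.* Put $v_l=\iota_k^T\Sigma^{-1}z_l^*$ and $\Gamma_{l'l}=\langle z_{l'}^*,w_l\rangle=\langle v_{l'},a_l\rangle$. Given $O$, the pairs $(a_l,v_l)$ are independent and centered Gaussian. The vector $a_l$ equals $2^{-(k+1)/2}U_k\iota_0^T\xi_l^*$ plus a term independent of $z_l^*$. Hence (8) gives
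$$
\operatorname{Cov}(a_l)=I,\qquad\operatorname{Cov}(v_l)=(\Lambda^{-1})_{kk}I\preceq I,\qquad\mathbb E[v_la_l^T\mid O]=\alpha I.
$$
So $\mathbb E\Gamma=\alpha dI$, and every entry of $\Gamma$ has variance at most $2d$. By Markov's inequality,
$$
\mathbb P\big(\|\Gamma-\alpha dI\|_{HS}>\alpha d/2\big)\le\frac{8q^2}{\alpha^2d}.
$$
Moreover $XW=\Gamma/R$ outside an event of probability at most $qe^{-1.6\bar d}$. Since $q^2/d\le2(k+1)c_k$, both probabilities are at most $1/8$ for small $c_k$. $\square$

### 4.3 Information carried by the local agents

We next bound the Fisher information of the transcript in the direction $w_l$.

**Proposition 3.** *Fix $\theta\in[-\tau,\tau]^{\bar d}$ and $l\le q$, and put $S_j=\sum_{(x,y)\in D_j}(y-\langle\theta,x\rangle)\langle w_l,x\rangle$. Then*
$$
\mathbb E\Big(\mathbb E\Big[\sum_{j=1}^mS_j\,\Big|\,\Pi,\mathcal F\Big]\Big)^2\le C_k\,\lambda d\,N_k(\lambda).
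$$

*Proof.* Write $a=a_l$, $w=w_l$ and $\mathcal I_j=\mathbb E(\mathbb E[S_j\mid\Pi,\mathcal F])^2$.

*Step 1: separating the agents.* Given $\mathcal F$, the variables $S_j$ are centered functions of the independent blocks $D_j$. By (R1), the blocks remain independent given $(\Pi,\mathcal F)$. Thus, for $j\ne j'$,
$$
\mathbb E\big[\mathbb E[S_j\mid\Pi,\mathcal F]\,\mathbb E[S_{j'}\mid\Pi,\mathcal F]\big]=\mathbb E[S_jS_{j'}]=0.
$$
The quantity to be bounded is therefore $\sum_j\mathcal I_j$. By (11), $\mathcal I_j\le\mathbb ES_j^2\le n_j\lambda d$. Since $1/d\le2(k+1)\lambda^s$, it remains to prove
$$
\mathcal I_j\le C_k\,n_j\lambda\big(qB_j+d(n_j\lambda)^k\big).\tag{12}
$$

*Step 2: replacing the score by an inner product.* Fix $j$. Let $(\beta_i,\varepsilon_i,z_i,\xi_i,\zeta_i^h)$, $i\le n_j$, be the variables that generate $D_j$ through (7) and (9). Define
$$
\tilde S=\frac1R\sum_i\beta_i\varepsilon_i\langle w,z_i\rangle,\qquad S'=\frac1R\sum_i\beta_i\varepsilon_i\langle a,\iota_k^T\xi_i\rangle .
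$$
By (10) and (11),
$$
\mathbb E(S_j-\tilde S)^2\le\frac{n_j\lambda}{30}\sqrt3\,e^{-0.8\bar d}\,d\le n_j\lambda .
$$
Let $\mathcal G$ be generated by $\mathcal F$ and the variables $(\beta,\varepsilon,z)$ of all training samples. Given $O$, the pair $(\xi_i,z_i)$ is Gaussian with cross-covariance $I$. Hence $\mathbb E[\xi_i\mid\mathcal G]=\Sigma^{-1}z_i$, and so $\mathbb E[S'\mid\mathcal G]=\tilde S$. As $\Pi$ is $\mathcal G$-measurable, $\tilde S$ and $S'$ have the same conditional expectation given $(\Pi,\mathcal F)$. Therefore
$$
\mathcal I_j\le2n_j\lambda+2\,\mathbb E(\mathbb E[S'\mid\Pi,\mathcal F])^2.\tag{13}
$$

*Step 3: reducing to two parties.* We group the random variables as follows.

- $\mathcal R$ consists of $\omega$, all $\xi_{l'}^*$, the pairs $(\beta_i,\varepsilon_i)$ for $i\le n_j$, and all pairs $(\zeta^h,O_h\zeta^h)$ belonging to a query or to a sample of agent $j$ with $\beta_i=1$.
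- $\Xi$ consists of $\xi_1,\dots,\xi_{n_j}$.
- $\mathcal V$ consists of $O$, all $g_{l'}^h$, and the data of the other agents.

Then $\Xi$ is independent of $(\mathcal R,\mathcal V)$. The queries are functions of $\mathcal R$, the block $D_j$ is a function of $(\mathcal R,\Xi)$, and $\rho_X$ is a function of $\mathcal V$. By (R2), each indicator $\mathbf 1\{\Pi_j=\pi_j\}$ is a function of $(\mathcal R,\Xi)$ times a function of $(\mathcal R,\mathcal V)$. It follows that $\Xi$ and $\mathcal V$ are conditionally independent given $Z=(\mathcal R,\Pi_j)$.

Put $\Delta^2=\sum_i\beta_i\varepsilon_i^2$. If $\Delta=0$, then $S'=0$. Otherwise
$$
S'=\frac\Delta R\langle a,b\rangle,\qquad b=\frac1\Delta\sum_i\beta_i\varepsilon_i\,\iota_k^T\xi_i .
$$
Both $\Pi$ and $\mathcal F$ are determined by $(Z,\mathcal V)$. Jensen's inequality and the conditional independence give
$$
\mathbb E(\mathbb E[S'\mid\Pi,\mathcal F])^2\le\mathbb E(\mathbb E[S'\mid Z,\mathcal V])^2=R^{-2}\,\mathbb E\big[\Delta^2\langle a,\mathbb E[b\mid Z]\rangle^2\big].\tag{14}
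$$

*Step 4: counting information.* Condition on all $(\beta_i,\varepsilon_i)$, and put $n'=\sum_i\beta_i$. The vectors $a$ and $b$ are now independent and standard Gaussian. They are conditionally independent given $Z$, and $b$ is independent of $\mathcal R$.

Each rotation is observed in $\mathcal R$ on $\ell=q+n'$ independent Gaussian vectors. The components of $\mathcal R$ that do not appear in Lemma 4 are independent of all the variables in that lemma. Since $\Pi_j$ has $qB_j$ bits, Lemma 4 gives
$$
\mathsf I(a;Z)\le d(2\ell/d)^k+k+qB_j,\qquad\mathsf I(b;Z)\le qB_j .
$$
We apply Lemma 3 and use $\mathbb E[\Delta^2\mid\beta_1,\dots,\beta_{n_j}]=n'$. The right side of (14) is then at most
$$
2R^{-2}\,\mathbb E\Big[n'\Big(d\Big(\frac{2(q+n')}d\Big)^k+k+2qB_j\Big)\Big].
$$
Here $n'\sim\mathrm{Bin}(n_j,p)$. With $n''\sim\mathrm{Bin}(n_j-1,p)$,
$$
\mathbb E[n'(q+n')^k]=n_jp\,\mathbb E(q+1+n'')^k\le C_k\,n_jp\,\big(q^k+(n_jp)^k\big).
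$$
Finally, $p/R^2=\lambda/30$, $n_jp/d=(k+1)n_j\lambda$ and $d(q/d)^k\le q\le qB_j$. Together with (13), these relations give (12). $\square$

### 4.4 Generalization error analysis on qualified agents

For Theorem 2 we divide the data into batches of $T$ samples. From each batch we construct an estimate $\hat f$ with
$$
\|\mathbb E\hat f-f_\rho\|_\rho^2\le CT^{-2r},\qquad\mathbb E\|\hat f-f_\rho\|_\rho^2\le CT^{s-1}.\tag{15}
$$
If one agent holds the whole batch, ridge regression is enough.

**Proposition 4.** *Let $\rho\in\mathcal M$, let $S$ be a batch of $T$ samples, and let $\lambda=1/T$. Then $\hat f=f_{S,\lambda}$ satisfies (15).*

*Proof.* Mourtada and Rosasco [16, Theorem 1] show that, for $K(x,x)\le1$, $f_\rho\in\mathcal H_K$ and conditional variance at most one,
$$
\mathbb E\|f_{S,\lambda}-f_\rho\|_\rho^2\le\Big(1+\frac1{\lambda T}\Big)^2\lambda\|f_\rho\|_K^2+\Big(1+\frac1{\lambda T}\Big)\frac{\mathcal N(\lambda)}T.
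$$
This gives the second bound in (15).

For the first bound, let $M\succeq I$ be an operator on $\mathcal H_K$. The Sherman–Morrison formula gives
$$
\mathbb E(M+K_x\otimes K_x)^{-1}\preceq M^{-1}-\tfrac12M^{-1}L_KM^{-1}\preceq(M+\tfrac12L_K)^{-1}.
$$
Applying this to the $T$ samples one at a time yields
$$
G:=\mathbb E(L_{K,S}+\lambda I)^{-1}\preceq T(I+\tfrac T2L_K)^{-1}\preceq2(L_K+\lambda I)^{-1}.
$$
Since $\mathbb E\hat f-f_\rho=-\lambda Gf_\rho$, we conclude that
$$
\|\mathbb E\hat f-f_\rho\|_\rho\le2\lambda\|(L_K+\lambda I)^{-1/2}f_\rho\|_K\le2\lambda^r.\qquad\square
$$

If a batch is spread over several agents, they relay one pass of averaged stochastic gradient descent [2] on random features [5]. Every batch uses new features. This exploits the fact, studied in [9], that the mean of a Gaussian feature estimate behaves like a ridge estimate.

Let $L=\lceil8C_0T^s\rceil$. The public randomness supplies independent centered Gaussian processes $g_1,\dots,g_L$ with covariance $K$. Put
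$$
\psi(x)=L^{-1/2}(g_1(x),\dots,g_L(x))^T,\qquad\phi(x)=\psi(x)\mathbf 1\{|\psi(x)|^2\le2\}.
$$
With $\eta=1/4$, $\vartheta_0=0$ and $\phi_t=\phi(x_t)$, define
$$
\vartheta_t=\vartheta_{t-1}+\eta\big(y_t-\langle\phi_t,\vartheta_{t-1}\rangle\big)\phi_t,\qquad\hat f(x)=\frac1T\sum_{t=0}^{T-1}\langle\phi(x),\vartheta_t\rangle.\tag{16}
$$

**Proposition 5.** *For $\rho\in\mathcal M$, the estimate (16) satisfies (15), with expectations over both the batch and the features.*

*Proof.* Put $\lambda=1/(\eta T)$. Define $\Phi,\Psi:\mathbb R^L\to L^2_{\rho_X}$ by $\Phi\vartheta=\langle\phi(\cdot),\vartheta\rangle$ and $\Psi\vartheta=\langle\psi(\cdot),\vartheta\rangle$. For $u\ge0$ let
$$
\varphi_0(u)=\frac\lambda{u+\lambda},\qquad\varphi_1(u)=\frac{1-(1-\eta u)_+^T}{\eta Tu},\qquad\varphi_1(0)=1.
$$
Both functions are $T$-Lipschitz, and $0\le\varphi_1\le2\varphi_0$.

*Step 1: the features.* Let $\sigma_i$ be the positive eigenvalues of $L_K$. In the corresponding eigenbasis, $\Psi$ has independent rows $\sqrt{\sigma_i/L}\,G_i^T$ with $G_i\sim N(0,I_L)$. By sign symmetry, $\mathbb E\varphi_0(\Psi\Psi^*)$ and $\mathbb E\varphi_1(\Psi\Psi^*)$ are diagonal. The Sherman–Morrison formula gives
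$$
\varphi_0(\Psi\Psi^*)_{ii}=\Big(1+\frac{\sigma_i}LG_i^TM_i^{-1}G_i\Big)^{-1},\qquad M_i=\lambda I+\sum_{i'\ne i}\frac{\sigma_{i'}}LG_{i'}G_{i'}^T.
$$
At most $2\mathcal N(\lambda)\le L/2$ eigenvalues exceed $\lambda$, and the others sum to at most $2\lambda\mathcal N(\lambda)\le\lambda L/2$. Let $P$ project onto the orthogonal complement of $\{G_{i'}:i'\ne i,\ \sigma_{i'}>\lambda\}$. Its rank is at least $L/2\ge4$. We have
$$
\frac1{G_i^TM_i^{-1}G_i}\le\frac{(PG_i)^TM_iPG_i}{|PG_i|^4},\qquad\mathbb E\big[(PG_i)^TM_iPG_i\mid P,G_i\big]\le\frac{3\lambda}2|PG_i|^2,
$$
where the first inequality is Cauchy–Schwarz. Since $\mathbb E|PG_i|^{-2}\le(L/2-2)^{-1}\le4/L$, it follows that
$$
\mathbb E\varphi_0(\Psi\Psi^*)_{ii}\le\min\{1,6\lambda/\sigma_i\}.
$$

We now pass from $\Psi$ to $\Phi$. For each $x$ we have $\mathbb E|\psi(x)|^2\le1$, $\mathbb E|\psi(x)|^4\le3$ and $\mathbb P(|\psi(x)|^2>2)\le(2/e)^{L/2}$. Hence
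$$
\mathbb E\|\Phi\Phi^*-\Psi\Psi^*\|_{HS}\le2\,\mathbb E\big[\|\Psi\|_{HS}\|\Phi-\Psi\|_{HS}\big]\le3(2/e)^{L/8}\le CT^{-2}.
$$
A $T$-Lipschitz function of a compact self-adjoint operator is $T$-Lipschitz in the Hilbert–Schmidt norm, as one sees by expanding in the two eigenbases. With Assumption 2 we obtain
$$
\|\mathbb E\varphi_1(\Phi\Phi^*)f_\rho\|_\rho\le2(6\lambda)^r+\frac CT,\qquad\mathbb E\langle f_\rho,\varphi_0(\Phi\Phi^*)f_\rho\rangle_\rho\le6\lambda+\frac CT.\tag{17}
$$

*Step 2: the bias.* From now on we condition on the features. Taking means in (16) gives $f_\rho-\Phi\mathbb E\vartheta_t=(I-\eta\Phi\Phi^*)^tf_\rho$. As $\|\Phi\Phi^*\|\le2$, the conditional mean of $f_\rho-\hat f$ is $\varphi_1(\Phi\Phi^*)f_\rho$. The first bound in (15) follows from (17).

*Step 3: the noise-free error.* Let $\vartheta_t^\diamond$ and $\hat f^\diamond$ be given by (16) with $f_\rho(x_t)$ in place of $y_t$. For a fixed $\vartheta$, put $e_t=f_\rho(x_t)-\langle\phi_t,\vartheta_{t-1}^\diamond\rangle$ and $\bar e_t=f_\rho(x_t)-\langle\phi_t,\vartheta\rangle$. Then
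$$
|\vartheta_t^\diamond-\vartheta|^2-|\vartheta_{t-1}^\diamond-\vartheta|^2=2\eta e_t(\bar e_t-e_t)+\eta^2e_t^2|\phi_t|^2\le\eta\bar e_t^2-\tfrac\eta2e_t^2.
$$
Summing over $t\le T$, taking expectations and using convexity gives
$$
\mathbb E\|\hat f^\diamond-f_\rho\|_\rho^2\le2\min_\vartheta\big\{\|f_\rho-\Phi\vartheta\|_\rho^2+\lambda|\vartheta|^2\big\}=2\langle f_\rho,\varphi_0(\Phi\Phi^*)f_\rho\rangle_\rho.
$$
By (17), the mean of the right side over the features is at most $C/T$.

*Step 4: the noise.* We use a covariance argument as in [10]. Put $H=\Phi^*\Phi$, $\varepsilon_t=y_t-f_\rho(x_t)$ and $\delta_t=\vartheta_t-\vartheta_t^\diamond$. Then
$$
\delta_t=(I-\eta\phi_t\phi_t^T)\delta_{t-1}+\eta\varepsilon_t\phi_t .
$$
Since $(I-\eta\phi_t\phi_t^T)^2\preceq I-\eta\phi_t\phi_t^T$, induction gives $\mathbb E\delta_t\delta_t^T\preceq\eta(I-\eta H)+\eta^2H=\eta I$.

Rewrite the recursion as $\delta_t=(I-\eta H)\delta_{t-1}+\eta m_t$, where $m_t=(\varepsilon_t-\langle\phi_t,\delta_{t-1}\rangle)\phi_t+H\delta_{t-1}$. The $m_t$ are martingale differences, and
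$$
\mathbb E\,m_tm_t^T\preceq\mathbb E\big[(\varepsilon_t-\langle\phi_t,\delta_{t-1}\rangle)^2\phi_t\phi_t^T\big]\preceq(1+2\eta)H\preceq2H.
$$
We have $\sum_{t<T}\delta_t=\sum_{t=1}^{T-1}A_tm_t$, where $A_t=\eta\sum_{i=0}^{T-1-t}(I-\eta H)^i$ satisfies $0\preceq HA_t\preceq I$. Therefore
$$
\mathbb E\|\hat f-\hat f^\diamond\|_\rho^2\le\frac2{T^2}\sum_{t=1}^{T-1}\operatorname{Tr}\big((HA_t)^2\big)\le\frac{2L}T\le CT^{s-1}.
$$
Together with Step 3, this proves the second bound in (15). $\square$

### 4.5 Proofs of the main results

*Proof of Theorem 1.* In the experiment of Section 4.2, draw $\theta$ independently of $\mathcal F$. Its coordinates are independent with density $\tau^{-1}\cos^2(\pi t/(2\tau))$ on $[-\tau,\tau]$. This density is $C^1$ on $\mathbb R$ and has Fisher information $\pi^2/\tau^2$.

Let $\hat t$ be the first index minimizing $\|\hat f_t-f_\rho\|_\rho$, and put $\hat Y=(\hat f_{\hat t}(x_l^*))_{l\le q}$. The function $\hat f_{\hat t}$ is determined by $O$, $\theta$, $\omega$ and the data. Given these, each $x_l^*$ has a law $\rho'$ with $\rho_X=(1-p)\delta_0+p\rho'$. By Proposition 1,
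$$
\sup_{\rho\in\mathcal M}\mathcal E(\rho)\ge\frac pq\,\mathbb E|\hat Y-X\theta|^2.\tag{18}
$$

Condition on $\mathcal F$. Then $X$ and $W$ are fixed, and $\hat Y$ is a function of $(\Pi,\hat t)$. The rules of the protocol do not depend on $\theta$. Since the noise is Gaussian and the inputs are bounded, the likelihood of $\Pi$ is smooth in $\theta$. Its score in the direction $w_l$ is the conditional expectation in Proposition 3. This score is centered given $\theta$, so it is uncorrelated with the score of the prior.

Let $\mathcal I$ be the quantity in Lemma 2, computed given $\mathcal F$. By (11) and Proposition 3,
$$
\mathbb E\mathcal I\le q\Big(\frac{\pi^2d}{\tau^2}+C_k\lambda dN_k(\lambda)\Big)\le C_k\,q\lambda d^2\big(\lambda^{-2r}+\lambda^sN_k(\lambda)\big).
$$
With probability at least $1/2$, both $\mathcal I\le4\mathbb E\mathcal I$ and the conclusion of Proposition 2 hold. This event belongs to $\mathcal F$. We apply Lemma 2 on it and use $J^{-2/q}\ge1/4$. Then (18) gives
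$$
\sup_{\rho\in\mathcal M}\mathcal E(\rho)\ge\frac pq\cdot\frac12\cdot\frac14\cdot\frac{q^2\alpha^2d^2}{4R^2\cdot4\,\mathbb E\mathcal I}=\frac{\alpha^2q\lambda d^2}{3840\,\mathbb E\mathcal I}.
$$
Since $\alpha$ depends only on $k$, this proves (3). $\square$

*Proof of Theorem 2.* At least $N'/2$ samples belong either to qualified agents with $n_j\ge T$ or to qualified agents with $n_j<T$.

In the first case, each such agent forms $\lfloor n_j/T\rfloor$ batches. It sends the sum of the corresponding ridge predictions at $x^*$, which is one number.

In the second case, list the samples agent by agent and cut the list into batches of size $T$, discarding the remainder. Each agent meets at most two batches. For each of them it receives the current iterate of (16) through the global agent and performs its own steps. It returns the new iterate and its part of the sum defining $\hat f(x^*)$. This takes $O(L)$ numbers, and $L\le CT^s$.

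In both cases we obtain at least $N'/(4T)$ independent and identically distributed estimates, which satisfy (15) by Proposition 4 or 5. Their average has error at most
$$
CT^{-2r}+\frac{4T}{N'}\,CT^{s-1}.
$$

It remains to count bits. Outside an event of probability at most $2N^{-3}$, all outputs satisfy $|y|\le N^2$. The linear part $I-\eta\phi_t\phi_t^T$ of each update has norm at most one. Hence all transmitted numbers are $O(N^4)$, and rounding errors accumulate at most additively. Rounding to multiples of $N^{-4}$ uses $O(\log N)$ bits per number and changes the prediction by at most $C/N$. The global agent clips its prediction to $[-1,1]$. Rounding and the exceptional event then change the error bound by at most a factor of two and an additive term $CN^{-2}\le CT^{-2r}$. $\square$

*Proof of Corollary 1.* (i) Take $t=1+4A/c_1$, $\epsilon=t^{-3}$ and $\lambda=t/n_*$. Theorem 1 applies for large $N$. An agent not counted in $F(\epsilon)$ has $B_j\lambda^s+n_j\lambda\le2t\epsilon$. So $F(\epsilon)<\epsilon$ implies $N_1(\lambda)\le3t\epsilon N$. Since $N=n_*^{2r+s}$, Theorem 1 with $k=1$ then gives
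$$
\sup_{\mathcal M}\mathcal E\ge\frac{c_1n_*^{-2r}}{t^{-2r}+3t^{1+s}\epsilon}\ge\frac{c_1t}4\,n_*^{-2r}>AN^{-2r/(2r+s)}.
$$

(ii) Apply Theorem 2 with $T=\lceil\epsilon n_*\rceil$. After the bandwidths are enlarged, every agent counted in $F(\epsilon)$ is qualified. Hence $N'\ge\epsilon N\ge2T$ for large $N$, and the error is $O(n_*^{-2r})$. $\square$

*Proof of Corollary 2.* Theorem 1 with $\lambda=1/n_*$ and $N_1(\lambda)\le N$ gives the lower bound $\frac{c_1}2N^{-2r/(2r+s)}$.

Put $t_0=\max\{u,\frac{1+v}{2r+2s}\}$ and suppose that $t_0<\frac1{2r+s}$. Fix $t\in(t_0,1)$, and take $\lambda=N^{-t}$ and an integer $k\ge1/(t-u)$. For large $N$,
$$
\lambda^sN_k(\lambda)\le N^{1+v-2st+o(1)}+N^{o(1)}\le N^{2rt}.
$$
Theorem 1 gives the lower bound $\frac{c_k}2N^{-2rt}$. Letting $t$ decrease to $t_0$ proves the first assertion.

For the second assertion we apply Theorem 2 with all agents qualified. If $u\ge\frac{1+v}{2r+2s}$, take $T=\min\{\min_jn_j,\lceil n_*\rceil\}$. If $v\ge\frac s{2r+s}$, take the largest integer $T\le n_*$ with $\bar CT^s\log N\le\min_jB_j$, so that $T=N^{1/(2r+s)-o(1)}$. In both cases the error is at most $N^{-e(u,v)+o(1)}$. $\square$
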